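\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,microtype,mathtools,amsthm,amssymb,enumitem,algorithm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\floatname{algorithm}{Construction}
\newcommand{\E}{\operatorname{\mathbb{E}}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\renewcommand{\paragraph}[1]{\vspace{0.4em}\noindent\textbf{#1}}
\newcommand{\itparagraph}[1]{\vspace{0.4em}\noindent\textit{#1}}

\title{Greedy Knapsack Has Quadratically Many Outputs:\\
Tight Bounds for Semi-bandit Tuning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A standard example in data-driven algorithm design is the greedy knapsack
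algorithm that ranks items by $v_i/s_i^\rho$. On $n$ items, its output changes
$O(n^2)$ times as the parameter $\rho$ varies. This count causes the factor
$n$ in the semi-bandit regret bound of Balcan, Dick, and Pegden. Since it
charges one change to every pair of items that trade places, one might expect
it to be loose.

We show that it is tight. We construct instances on which the greedy algorithm
computes the first $2\log_2 n-O(1)$ bits of its own parameter, and therefore
has $\Omega(n^2)$ distinct outputs. The capacity is $n^{O(\log\log n)}$, and
polynomial capacity suffices for $n^{2-\epsilon}$ outputs. The instances
survive smoothing. We use them to prove that the factor $n$ in the regret is
necessary, even if the learner is shown the largest interval on which the
output is constant. A learner that can inspect the instance does better: it can
reduce the factor to $\sqrt n$ in near-linear time per round. Any smaller
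exponent would give an exponential speedup for satisfiability of general
Boolean circuits.
\end{abstract}

\section{Introduction}

\paragraph{Overview.} Data-driven algorithm design uses past instances to select
an algorithm from a parameterized family. Its guarantees often depend on one
combinatorial quantity: the number of pieces into which a single instance
divides the parameter space. For the greedy knapsack family, Gupta and
Roughgarden~\cite{GR} bound this number by $O(n^2)$, because two items exchange
ranks at most once. The semi-bandit regret bound of Balcan, Dick, and
Pegden~\cite{BDP} pays its square root. The resulting factor $n$ is the gap
between their fast learner and their full-information learner. We ask how much
of this gap can be closed.

There is a good reason to doubt the quadratic count. Most exchanges take place
far from the point at which the knapsack fills, and have no effect. Indeed, if
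the algorithm stops at the first item that does not fit, it has only
$O(n^{4/3})$ outputs (Proposition~\ref{prop:upper}). The algorithm studied in
\cite{GR,BDP} instead skips that item and continues. We show that skipping lets
one group of items control where the knapsack fills in the next group, so that
a constant fraction of all pairs can matter.

\paragraph{Problem Setup.} An instance has capacity $C$ and at most $n$ items,
with values $v_i\in(0,1]$ and sizes $s_i\in[1,C]$. Given $\rho\in[0,1]$, the
greedy algorithm scans the items in decreasing order of the score
$v_i/s_i^\rho$ and packs each one that fits. Scaling the sizes and the capacity
by a common factor changes nothing, so we allow capacities below $C$. If
$s_i>s_j$, item $j$ overtakes item $i$ at the \emph{crossing}
$\rho=\ln(v_i/v_j)/\ln(s_i/s_j)$. An instance is \emph{generic} if no two items
are identical and no two crossings coincide. We write $N(n,C)$ for the largest
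number of intervals of constant output in a generic instance.

In the online problem, an oblivious adversary fixes the sizes in $T$ instances,
together with a density bounded by $\kappa$ for each value. The values are
drawn independently. Every feasible packing has value at most a known bound
$V$; one can always take $V=\min\{n,C\}$. On round $t$ the learner chooses
$\rho_t$, then earns and observes the value packed by the greedy algorithm. Its
regret is the total value of the best fixed parameter minus its own. We compare
three kinds of additional feedback.
\begin{itemize}[nosep,leftmargin=*]
\item \emph{Order feedback} is the maximal subinterval of $[0,1]$ around
$\rho_t$ on which the ranking of the items is constant. This is the feedback
used in \cite{BDP}.
\item \emph{Output feedback} is the maximal subinterval on which the packed set
is constant.
\item \emph{Instance feedback} is the entire instance.
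\end{itemize}
The notation $\tilde O$ hides factors polylogarithmic in $nCT\kappa$. Our
reference point is the following result, stated for a general loss range $V$.

\begin{fact}[{\cite[Sections 2 and 4.1, Appendix A.1]{BDP}}]\label{fact:bdp}
Suppose that on each round $[0,1]$ is partitioned, independently of the
learner's play, into at most $K$ sets. Suppose that the learner observes the set
containing $\rho_t$ and the packed value throughout that set. Then continuous
Exp3-SET has expected regret $O\bigl(V\sqrt{KT\log(Tn\kappa\log C)}\bigr)$.
\end{fact}

\paragraph{Main Results and Techniques.}

\itparagraph{Quadratically Many Outputs.} Our main construction, in
Section~\ref{sec:clock}, matches the Gupta--Roughgarden bound.

\begin{theorem}\label{thm:pieces}
For all integers $n\ge16$ and $J\ge1$, we have
$N(n,n^{2J})=\Omega\bigl(n^{2-2^{1-J}}\bigr)$, with an absolute implied
constant. In particular, $N(n,C)=\Theta(n^2)$ whenever
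$C\ge n^{2\log_2\log_2 n+4}$.
\end{theorem}

The instance has $J$ stages. Each stage is told some leading bits of $\rho$
through the remaining capacity, and it determines further bits. Finding a new
bit doubles the number of items that a stage needs. However, a bit that is
already known costs only a factor $\sqrt2$, because the known bits can be
divided between the two items in a crossing. Thus each stage roughly halves the
distance to the limit of $2\log_2 n$ bits.

\itparagraph{Tight Semi-bandit Regret.} A large number of pieces does not in
itself imply large regret, since the endpoints of a feedback interval carry
information. In Section~\ref{sec:regret} we show how to hide this information,
and obtain the following bounds.

\begin{theorem}\label{thm:regret}
There is an absolute constant $c$ for which the following holds. Let $n\ge c$,
$C\ge6$, $1\le V\le\min\{n,C\}$, $\kappa\ge(nC)^c$, and $T\ge1$. Every learner
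has worst-case expected regret
\begin{enumerate}[label=(\alph*),nosep]
\item $\Omega\bigl(\min\{T,\,Vn\sqrt T\}\bigr)$ under order feedback;
\item $\Omega\bigl(\min\{T,\,Vn^{1-2^{-J}}\sqrt T\}\bigr)$ under output
feedback, for every integer $J\ge1$ with $C\ge n^{2J}$.
\end{enumerate}
\end{theorem}

The parameter $\rho=1$ comes within one item's value of the optimal packing, so
always playing it has regret at most $T$. Together with Fact~\ref{fact:bdp},
this shows that the minimax regret is $\min\{T,Vn\sqrt T\}$ up to logarithmic
factors. This rate holds under order feedback at every capacity $C\ge 6$, and
under output feedback once $C\ge n^{2\log_2\log_2 n+4}$.

\itparagraph{Regret and Running Time.} Under instance feedback, the remaining
obstacle is computation. In Section~\ref{sec:time} we extend our construction
so that the greedy algorithm evaluates an arbitrary circuit on the bits of
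$\rho$. We also give a learner that matches the resulting bound. As in
\cite{BDP}, its running time counts operations on real numbers.

\begin{theorem}\label{thm:time}
Consider instance feedback.
\begin{enumerate}[label=(\alph*),nosep]
\item For every $\tau\in[n,n^2]$, there is a learner with expected time
$\tilde O(\tau)$ per round and expected regret
$\tilde O\bigl(Vn\sqrt{T/\tau}\bigr)$.
\item Fix $\alpha\ge0$ and $\beta\ge1$. Suppose that, for $V=1$ and all
$n,C,T,\kappa$, a learner has expected regret $\tilde O(n^\alpha\sqrt T)$ and
expected time $\tilde O(n^\beta)$ per round. Then satisfiability of Boolean
circuits with $m$ inputs and $g\ge m$ gates can be decided in randomized time
$2^{(\alpha+\beta/2)m}\operatorname{poly}(g)$ in the same machine model.
\end{enumerate}
\end{theorem}

Part (a) attains $\alpha+\beta/2=1$ for every $\beta\in[1,2]$. By part (b), any
smaller sum would beat exhaustive search exponentially.

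\itparagraph{Comparison with Prior Bounds.} The consequences for the knapsack
results of \cite{BDP} are as follows.
\begin{itemize}[nosep,leftmargin=*]
\item \textit{Full information.} The time to compute a loss function falls from
$O(n^3\log n)$ to $\tilde O(n^2)$. The function can have $\Omega(n^2)$ pieces,
so it cannot be listed substantially faster.
\item \textit{Semi-bandit feedback.} The bound $\tilde O(Cn\sqrt T)$ is tight as
stated for $6\le C\le n$ and $T\ge C^2n^2$. At large capacity, merging the
feedback intervals that give the same output does not remove the factor $n$.
\item \textit{Near-linear time.} Inspecting the instance reduces the factor $n$
to $\sqrt n$, and this exponent is conditionally optimal.
\end{itemize}

\paragraph{Related Work.} The quadratic count of \cite{GR} underlies later
analyses of this family \cite{CK,BDV,BDP,Bal}. We know of no published
superlinear lower bound for it. Output-sensitive methods for other
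families~\cite{BSS} are motivated by the gap between such counts and the true
number of pieces. Instances with many pieces were used for pseudo-dimension
lower bounds in \cite{BNVW}. Sharma~\cite{Sha} encodes assignments in a scalar
parameter to prove NP-hardness for families with exponentially many pieces. Our
family has polynomially many, and the question is the exponent.

Holzhauser and Krumke~\cite{HK} relate parametric greedy knapsack to levels in
line arrangements. A level has complexity $O(n^{4/3})$~\cite{Dey}, a recent
preprint saves a small power~\cite{OAIh}, and T\'oth's lower bound~\cite{Toth}
is $n^{1+o(1)}$. Quadratic complexity is known for the related problem of
weighted levels with freely chosen weights~\cite{BEG}. Here the weight of a line
determines its slope, and Proposition~\ref{prop:upper} shows that weights alone
do not suffice.

Several of our tools are classical. The use of digits of item sizes as separate
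registers comes from subset-sum reductions~\cite{Karp}. The division of bits
into two halves is the split-and-list idea~\cite{Wil}. Our regret argument ends
with the planted-arm method of~\cite{ACFS}. Theorem~\ref{thm:time}(b) does not
assume the Exponential Time Hypothesis or its strong form, whose refutation was
recently announced~\cite{OAIe,MP}. It concerns unrestricted circuits of
arbitrary polynomial size, for which we know of no exponential speedup.

\section{Greedy Instances with Quadratically Many Outputs}\label{sec:clock}

In this section we build an instance on which the packed set records the
leading bits of $\rho$.

\paragraph{Registers.} Fix positive integers $r_1,\dots,r_L$. We identify an
integer vector $d$ satisfying $0\le d_l\le r_l$ with the number
$\sum_l d_l\prod_{l'>l}(r_{l'}+1)$, and call its coordinates \emph{registers}.
Let $e_l$ be the $l$th unit vector. The capacity is the vector $r$, so
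$C=\prod_l(r_l+1)-1$. An item is skipped if its size is lexicographically larger
than the remaining capacity. It is packed if its size is coordinatewise at most
the remaining capacity, and the subtraction is then coordinatewise. Every
decision below is of one of these two kinds. In this section, $L=2J$.

\paragraph{Stages.} Fix integers $1\le J\le\nu$, and define
\[
m_0=0,\qquad m_j=\nu-J+j+\lfloor m_{j-1}/2\rfloor,\qquad M=2^{m_J}.
\]
By induction the $m_j$ are strictly increasing. Unrolling the recurrence gives
\begin{equation}\label{eq:bits}
m_J\ge\sum_{i=0}^{J-1}2^{-i}\bigl(\nu-i-\tfrac12\bigr)\ge(2-2^{1-J})\nu-3.
\end{equation}
Stage $j$ will find bits $m_{j-1}+1,\dots,m_j$ of $\rho$. When discussing this
stage, we write
\[
w=2^{\lceil m_{j-1}/2\rceil},\qquad w'=2^{\lfloor m_{j-1}/2\rfloor},\qquad
t=2^{m_j-m_{j-1}}.
\]
Thus $ww't=2^{m_j}$ and $w't\le wt=2^{\nu-J+j}$. The first $m_j$ bits of a
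string represent an integer $(Pw'+Q)t+u$, where $0\le P<w$, $0\le Q<w'$, and
$0\le u<t$. The bits of $P$ and $Q$ come from earlier stages, and those of $u$
are new. Define the \emph{quota}
\begin{equation}\label{eq:quota}
k_j=(w-P+Q)t=(w+w'-1)t-\bigl[tP+t(w'-1-Q)\bigr].
\end{equation}
The bits of $w'-1-Q$ are the complements of the bits of $Q$. Hence the bracket
is a sum of nonnegative integers, one for each of the first $m_{j-1}$ bits and
depending only on that bit. We call this integer the bit's \emph{charge} to
stage $j$. Construction~\ref{con:stage} lists the items.

\begin{algorithm}[ht]
\noindent Set $r_{2j-1}=(w+w'-1)t$ and $r_{2j}=wt+1$. Let $s^-=e_{2j-1}$,
$s^+=e_{2j-1}+e_{2j}$, and $\lambda=\ln(s^+/s^-)$.
\begin{enumerate}[nosep,leftmargin=*]
\item \emph{Pointer items.} For $p=0,\dots,w-1$, include a \emph{bundle} of $t$
items of size $s^+$ and value $(s^-/C)^2e^{\lambda(1+p/w)}$.
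\item \emph{Ruler items.} For $q=1,\dots,w't$, include one item of size $s^-$
and value $(s^-/C)^2e^{\lambda(1-q/2^{m_j})}$.
\item \emph{Table items.} For $z=1,\dots,wt+1$, include one item, which is said
to \emph{declare} the new bits $u=(z-1)\bmod t$. Its size $s$ has entry $z$ in
register $2j$. For each $j'>j$, its entry in register $2j'-1$ is the total
charge of the declared bits to stage $j'$. All other entries are zero. Its
value is $(s/C)^2$.
\end{enumerate}
\caption{The items of stage $j$}\label{con:stage}
\end{algorithm}

All sizes are integers in $[1,C]$ and all values lie in $[C^{-2},1]$. Call a
perturbation \emph{admissible} if it multiplies each value by a factor in
$[e^{-\gamma_0},1]$, where $\gamma_0=1/(4MC)$.

\begin{lemma}\label{lem:order}
After any admissible perturbation, the following hold.
\begin{enumerate}[label=(\roman*),nosep]
\item For every $\rho\in[0,1]$, the stages are scanned in increasing order.
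Within a stage, the pointer and ruler items come first, followed by the table
items in decreasing order of $z$.
\item The bundles of a stage are ranked in decreasing order of $p$.
\item In stage $j$, ruler item $q$ overtakes each item of bundle $p$ at a
parameter within $1/(4M)$ of $(pw't+q)/2^{m_j}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Consider the logarithms of the unperturbed scores, with $2\ln C$ added to each.
For a table item of size $s$, this is $(2-\rho)\ln s$. For pointer and ruler
items it is, respectively,
\[
(2-\rho)\ln s^-+\lambda(1+p/w-\rho)\qquad\text{and}\qquad
(2-\rho)\ln s^-+\lambda(1-q/2^{m_j}).
\]
Both lie between $(2-\rho)\ln s^-$ and $(2-\rho)\ln s^+$. By lexicographic
comparison, the ranges $[s^-,s^+]$ and the table sizes are disjoint and decrease
in the order stated in (i). Logarithms of distinct integers in $[1,C]$ differ by
more than $1/C>\gamma_0$, which proves (i). Consecutive bundles differ by
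$\lambda/w>1/(CM)>\gamma_0$, which proves (ii). The two displayed expressions
agree at $\rho=p/w+q/2^{m_j}=(pw't+q)/2^{m_j}$. The perturbation moves this
crossing by at most $\gamma_0/\lambda<1/(4M)$, which proves (iii).
\end{proof}

As $\rho$ increases, one bundle after another falls past the ruler items. The
quota is chosen so that the capacity for the stage always runs out at the
falling bundle.

\begin{lemma}\label{lem:clock}
Apply any admissible perturbation. For every $\rho\in[0,1]$ and any
tie-breaking, the greedy algorithm packs exactly one table item from each stage.
If $\rho=(x+\frac12)/M$ for an integer $0\le x<M$, these items declare the
$m_J$-bit expansion of $x$.
\end{lemma}
\begin{proof}
We use induction on $j$. The invariant at the start of stage $j$ is that
registers $1,\dots,2j-2$ of the remaining capacity are zero, and that later
registers have lost only the charges of the bits declared so far. By
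\eqref{eq:quota}, register $2j-1$ holds the quota $k_j$ of those bits.

There are $(w+w')t\ge k_j$ pointer and ruler items, and register $2j$ exceeds
the number of pointer items. Therefore the first $k_j$ of these items are packed
and the rest are skipped. If $h$ of the packed items are pointers, register $2j$
now holds $z=wt+1-h\ge1$. The table items with larger index are skipped. Table
item $z$ fits coordinatewise, because by \eqref{eq:quota} the charges to a stage
never exceed its register. Packing it empties register $2j$, so the other table
items are skipped. This restores the invariant. The declared bits represent
$(z-1)\bmod t=(-h)\bmod t$.

Now let $\rho=(x+\frac12)/M$, write $\lfloor2^{m_j}\rho\rfloor=(Pw'+Q)t+u$, and
assume that earlier stages declared the correct bits. The distance from $\rho$
to every multiple of $2^{-m_j}$ is at least $1/(2M)$. By
Lemma~\ref{lem:order}, ruler item $q$ precedes bundle $p$ if
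$pw't+q\le(Pw'+Q)t+u$, and follows it otherwise. The stage therefore begins with
\[
\underbrace{\text{bundles }w-1,\dots,P+1}_{(w-1-P)t\text{ items}},\qquad
\underbrace{\text{ruler items }1,\dots,Qt+u}_{Qt+u\text{ items}},\qquad
\underbrace{\text{bundle }P}_{t\text{ items}}.
\]
The quota $(w-P+Q)t$ covers the first two groups and exactly $t-u$ items of the
third. Hence $h=(w-P)t-u$, and the stage declares $u$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pieces}]
Stage $j$ has at most $3wt+1\le4\cdot2^{\nu-J+j}$ items, so there are fewer than
$8\cdot2^\nu$ in total. Also
$(r_{2j-1}+1)(r_{2j}+1)\le2wt(wt+2)\le4^{\nu+1}$, so $C<4^{(\nu+1)J}$. Take
$\nu=\lfloor\log_2(n/8)\rfloor$. Then there are at most $n$ items, and
$C\le n^{2J}$. A random admissible perturbation is almost surely generic, and
Lemma~\ref{lem:clock} gives $M$ distinct outputs. For $J\le\nu$, the bound
follows from \eqref{eq:bits}. For $J>\nu$ we use only $\nu$ stages, which give
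$M\ge4^\nu/16$. Finally, $J=\lceil\log_2\log_2n\rceil+1$ makes
$n^{2^{1-J}}\le2$, while $N(n,C)\le\binom n2+1$ always holds.
\end{proof}

Both a growing capacity and the skipping rule are necessary. Let $\Lambda(n)$ be
the maximum, over $k$ and over arrangements of at most $n$ lines, of the number
of sets that occur as the $k$ strictly highest lines at some abscissa. Dey's
theorem~\cite{Dey} gives $\Lambda(n)=O(n^{4/3})$. We prove the following in
Appendix~\ref{app:clock}.

\begin{proposition}\label{prop:upper}
(a) $N(n,C)\le1+n\min\{n,C\}$. (b) If the algorithm stops at the first item that
does not fit, then its maximum number of distinct outputs, over generic
instances of any capacity, lies between $\Lambda(n)$ and $\Lambda(2n)$.
\end{proposition}

\section{From Many Outputs to Semi-bandit Lower Bounds}\label{sec:regret}

We next give a general way to turn one instance with many feedback intervals
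into a hard smoothed adversary.

\begin{definition}
A \emph{background} consists of $n_0$ items with positive integer sizes and an
integer capacity $C_0\ge0$. It is \emph{$Z$-separated} if $n_0$, $C_0+1$, and
all sizes are at most $Z$, all values lie in $[1/Z,1]$, and the crossings on the
real line, together with $0$ and $1$, are at pairwise distances at least $1/Z$.
\end{definition}

\begin{lemma}\label{lem:transfer}
Fix order or output feedback. Suppose that a $Z$-separated background has
$K\ge4$ feedback intervals contained in $[\frac13,\frac23]$, and let
$1\le V\le Z$. For every learner and every $T$, some adversary forces expected
regret $\Omega\bigl(\min\{T,V\sqrt{KT}\}\bigr)$. Its instances have at most
$n_0+3+\lceil V/2\rceil$ items, capacity at most $3C_0+2+\lceil V/2\rceil$,
total value at most $V$, and density bound $\kappa=Z^{O(1)}$.
\end{lemma}
\begin{proof}[Proof sketch]
We give the background negligible value, so that it only divides the feedback
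into small intervals. Three further items create an upward or downward step in
the packed value. We align the step with a randomly shifted boundary of the
background, which makes it almost undetectable from interval endpoints. An equal
mixture of an upward step at the left end of an interval and a downward step at
its right end favors that interval. Everywhere else it looks like a step of
random direction. Finally, items that are always packed add noise of order $V$.
The learner is left with a $K$-armed bandit problem. The full proof is in
Appendix~\ref{app:regret}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:regret}]
For (a), let $C_0=0$ and $w=\lfloor n/8\rfloor$. For $0\le p<w$, take an item of
size $2$ and value $2^{-2/3+p/(3w)}$. For $1\le q\le w$, take an item of size
$1$ and value $2^{-1-q/(3w^2)}$. The crossings are $\frac13+(pw+q)/(3w^2)$.
Lemma~\ref{lem:transfer} applies with $K=w^2-1$ and $Z=n^2$. It uses at most $n$
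items and capacity $2+\lceil V/2\rceil\le C$.

For (b), use the instance of Section~\ref{sec:clock} for $\lfloor n/4\rfloor$
items. Its capacity is $C_0\le(n/4)^{2J}$. Add an independent uniform number
from $[-\gamma_0,0]$ to the logarithm of each value. Then replace each $v_i$ by
$(v_is_i/C_0)^{1/3}$, which moves the ranking at $\rho$ to $(1+\rho)/3$. At
least $M-2$ output intervals now lie in $[\frac13,\frac23]$.

Two different pairs have an item that belongs to only one of them. Conditioning
on all other values shows that the difference of their crossings has density at
most $3\ln C_0/\gamma_0$. The same bound holds for a single crossing. By a union
bound over at most $n^4$ differences, some realization is $Z$-separated with
$n\le Z\le(nC_0)^{O(1)}$. Lemma~\ref{lem:transfer} now gives the claim, with at
most $n$ items and capacity at most $n^{2J}$.
\end{proof}

\section{Online Tuning with Bounded Running Time}\label{sec:time}

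Under instance feedback, the learner can choose its own feedback intervals. We
first show how to evaluate long intervals quickly, and then give the matching
reduction.

\subsection{Longer Feedback Intervals}

The following lemma rests on the folklore observation that the remaining
capacity can halve only logarithmically many times. Its proof is in
Appendix~\ref{app:time}.

\begin{lemma}\label{lem:tree}
After $O(n\log 2C)$ preprocessing of a ranking, we can exchange two adjacent
items and recompute the packed value in time $O(\log n\log 2C)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:time}(a)]
We use random sampling as in \cite{Cla}. On each round, draw
$K=\lceil n^2/\tau\rceil\le n$ pairs of items independently and uniformly. Their
crossings divide $[0,1]$ into at most $K+1$ intervals. Conditional on the
sampled pairs, Fact~\ref{fact:bdp} gives the claimed regret.

The $i$th crossing to the right of $\rho_t$ lies inside its interval with
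probability at most $\exp(-iK/\binom n2)$, and the same holds on the left. The
interval therefore contains at most $n^2/K\le\tau$ crossings in expectation. We
sort the items at its left end and sweep across it, keeping the upcoming
crossings of adjacent items in a heap. Lemma~\ref{lem:tree} gives the value on
each piece. The interval tree of \cite{CK} supports the sampling, integration,
and interval multiplication needed by Exp3-SET in time $O(\log nT)$ per
operation (see \cite[Appendix A.2]{BDP}). We need $O(1)$ such operations per
piece.
\end{proof}

\subsection{Evaluating a Circuit on the Parameter}

\begin{lemma}\label{lem:circuit}
Let $F$ be a circuit with $m$ inputs and $g\ge m$ two-input NAND gates. We can
extend the instance of Section~\ref{sec:clock} to have $n=O(2^{m/2}+g)$ items,
values in $[C^{-2},1]$, $M\ge2^m$, and $\log C=\operatorname{poly}(g)$, so that
the following holds. There are $8n/9$ designated \emph{prize items}. After any
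admissible perturbation and for every $\rho\in[0,1]$, all prize items are packed
if the first $m$ declared bits satisfy $F$, and none are packed otherwise.
Lemma~\ref{lem:clock} continues to hold.
\end{lemma}
\begin{proof}
Take $J=\nu=\lceil m/2\rceil+2$, so that $m_J\ge m$ by \eqref{eq:bits}. Append a
register with $r_l=3$ for each gate, in topological order. Give each gate three
table items, with leading entries $z=1,2,3$ in its register. Item $1$ declares
the gate false, and items $2$ and $3$ declare it true. A table item that
declares an input bit or a gate true receives one unit in the register of a
later gate for each wire from that bit or gate to the later gate.

Let $n_0$ be the number of items so far. Append a last register with
$r_L=8n_0$, and give item $1$ of the output gate the entry $8n_0$ there. Add
$8n_0$ prize items of size $e_L=1$. Assign all values using the new sizes and
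capacity, with each new item of size $s$ having value $(s/C)^2$.

The proof of Lemma~\ref{lem:order} is unchanged, and shows that the new items
come last, in decreasing order of size. Earlier items remove at most $2$ from a
gate's register, so the proof of Lemma~\ref{lem:clock} is also unchanged. By
induction, when a gate is reached, all earlier registers are empty and its own
holds $3$ minus its number of true inputs. Exactly the matching table item is
packed, and it declares the correct value. At the end, the remaining capacity is
$8n_0$ if the output is true and $0$ otherwise.
\end{proof}

To prove Theorem~\ref{thm:time}(b), we compress the parameter range until all
values are comparable, so that the prize items dominate. We then mix in a
two-item instance that penalizes parameters outside this range. A learner with
small regret must find a satisfying assignment. Appendix~\ref{app:time} gives
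the calculation.

\section{Conclusion}

The quadratic bound on the number of greedy knapsack outputs cannot be improved,
and neither can the factor $n$ that it contributes to semi-bandit regret. Two
questions remain open. First, we have not determined the capacity at which
$N(n,C)$ becomes quadratic; it lies between $\Omega(n)$ and
$n^{O(\log\log n)}$. Second, our computational reduction uses a horizon of about
$n^{2\alpha}$. It constrains bounds that hold for all $T$, such as those of
\cite{BDP}, but it does not exclude a fast learner with regret
$\operatorname{poly}(n)+\tilde O(\sqrt T)$ under instance feedback.

\begin{thebibliography}{99}\small
\bibitem{ACFS} P.~Auer, N.~Cesa-Bianchi, Y.~Freund, and R.~Schapire. The
nonstochastic multiarmed bandit problem. \emph{SIAM J. Comput.}, 32(1), 2002.
\bibitem{Bal} M.-F.~Balcan. Data-driven algorithm design. arXiv:2011.07177,
2020.
\bibitem{BDP} M.-F.~Balcan, T.~Dick, and W.~Pegden. Semi-bandit optimization in
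the dispersed setting. \emph{UAI}, 2020. arXiv:1904.09014.
\bibitem{BDV} M.-F.~Balcan, T.~Dick, and E.~Vitercik. Dispersion for data-driven
algorithm design, online learning, and private optimization. \emph{FOCS}, 2018.
\bibitem{BNVW} M.-F.~Balcan, V.~Nagarajan, E.~Vitercik, and C.~White.
Learning-theoretic foundations of algorithm configuration for combinatorial
partitioning problems. \emph{COLT}, 2017.
\bibitem{BSS} M.-F.~Balcan, C.~Seiler, and D.~Sharma. Output-sensitive ERM-based
techniques for data-driven algorithm design. arXiv:2204.03569, 2022.
\bibitem{BEG} M.~Bern, D.~Eppstein, L.~Guibas, J.~Hershberger, S.~Suri, and
J.~Wolter. The centroid of points with approximate weights. \emph{ESA}, 1995.
\bibitem{Cla} K.~Clarkson. New applications of random sampling in computational
geometry. \emph{Discrete Comput. Geom.}, 2, 1987.
\bibitem{CK} V.~Cohen-Addad and V.~Kanade. Online optimization of smoothed
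piecewise constant functions. \emph{AISTATS}, 2017.
\bibitem{Dey} T.~Dey. Improved bounds for planar $k$-sets and related problems.
\emph{Discrete Comput. Geom.}, 19, 1998.
\bibitem{GR} R.~Gupta and T.~Roughgarden. A PAC approach to application-specific
algorithm selection. \emph{SIAM J. Comput.}, 46(3), 2017.
\bibitem{HK} M.~Holzhauser and S.~Krumke. An FPTAS for the knapsack problem with
parametric weights. arXiv:1703.06048, 2017.
\bibitem{Karp} R.~Karp. Reducibility among combinatorial problems. In
\emph{Complexity of Computer Computations}, 1972.
\bibitem{MP} N.~Mazor and R.~Pass. Counting from geographic information
retrieval: An elementary refutation of ETH. ECCC TR26-347, 2026.
\bibitem{OAIh} OpenAI. A power saving for planar halving lines. Preprint,
\texttt{github.com/openai/math}, September 2026.
\bibitem{OAIe} OpenAI. The exponential time hypothesis is false. Preprint,
\texttt{github.com/openai/math}, October 2026.
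\bibitem{Sha} D.~Sharma. Computational complexity of data-driven configuration
for integer programming, clustering, and learning algorithms.
arXiv:2611.41887, 2026.
\bibitem{Toth} G.~T\'oth. Point sets with many $k$-sets. \emph{Discrete Comput.
Geom.}, 26, 2001.
\bibitem{Wil} R.~Williams. A new algorithm for optimal 2-constraint satisfaction
and its implications. \emph{Theoret. Comput. Sci.}, 348, 2005.
\end{thebibliography}

\appendix

\section{Appendix for the Number of Outputs (Section~\ref{sec:clock})}
\label{app:clock}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
(a) At a crossing, an item $i$ is overtaken by a smaller adjacent item. If $i$
did not fit just before the crossing, it does not fit afterwards, and the output
is unchanged. Now fix $i$, and consider the last crossing at which $i$ is
overtaken and the output changes. Just before it, $i$ is packed. Every item that
overtook $i$ earlier is smaller than $i$ and still precedes it, so it is packed
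as well. A packing has at most $\min\{n,C\}$ items. Thus $i$ is the overtaken
item in at most $\min\{n,C\}$ changes of output. Summing over $i$ proves (a).

(b) Take $n$ lines $u_i-\rho\sigma_i$ and a number $k$ attaining $\Lambda(n)$.
After a small perturbation and an affine change of coordinates, we may assume
that the lines are generic, that all their top-$k$ sets occur in $(0,1)$, and
that $u_i\le0\le\sigma_i$. Set $v_i=e^{\epsilon u_i}$,
$s_i=e^{\epsilon\sigma_i}$, and $C=k+\frac12$. For small $\epsilon$, the
algorithm packs exactly the $k$ highest lines.

Conversely, represent an instance by the lines $\ln v_i-\rho\ln s_i$. Each
crossing moves a smaller item forward, so the length $k(\rho)$ of the longest
feasible prefix is nondecreasing. Let $k^*$ be its final value, and choose one
witness parameter for each output. For each unit increase of $k(\rho)$, add a
steep line that is above all original lines at the earlier witnesses and below
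them at the later ones. This adds at most $n$ lines. At a witness $\rho$, the
$k^*$ highest lines are the output together with $k^*-k(\rho)$ new lines.
Distinct outputs therefore give distinct top-$k^*$ sets.
\end{proof}

\section{Appendix for Semi-bandit Lower Bounds (Section~\ref{sec:regret})}
\label{app:regret}

\begin{proof}[Proof of Lemma~\ref{lem:transfer}]
We may assume that $Z$ exceeds a large absolute constant. Set $\gamma=Z^{-3}$,
$\eta=Z^{-15}$, and $\delta=Z^{-10}$, and note that $K\le Z^2$. Let
$z_1<\dots<z_{K+1}$ be the endpoints of $K$ consecutive feedback intervals in
$[\frac13,\frac23]$. Let $z_0$ and $z_{K+2}$ be the neighboring endpoints, which
may be $0$ and $1$.

\itparagraph{The instances.} Let $D=C_0+1$ and $b=\lceil V/2\rceil$. For
$1\le k\le K+1$, an instance of \emph{type} $(k,+)$ or $(k,-)$ has capacity
$b+2D+C_0$ and is drawn as follows.
\begin{enumerate}[nosep,leftmargin=*]
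\item Multiply each background value by $\eta e^{-\xi_i}$, where the $\xi_i$ are
independent and uniform on $[0,\gamma]$. Let $z$ be the new position of the
crossing $z_k$.
\item Let $(a,a')=(0.20,0.22)$ for sign $+$, and $(a,a')=(0.22,0.20)$ for sign
$-$. Add items $X,Y,Y'$ with sizes $2D,D,D$ and values $a$, $2^{-z}a$, and
$a'-2^{-z}a$.
\item Put $\ell=b/4$, and draw $B$ independently with density
$f(x)=(2/\ell)\sin^2(\pi x/\ell)$ on $[\ell,2\ell]$. Add $b$ \emph{ballast}
items of size $1$ and value $B/b\in[\frac14,\frac12]$.
\item Draw independent $\zeta_i$, uniform on $[0,\eta]$. Subtract $\zeta_i$ from
each ballast value, and multiply every other value by $e^{-\zeta_i}$.
\end{enumerate}
Steps 1--3 are the adversary's own random choices. Conditional on them, the
values are independent with densities bounded by $Z^{O(1)}$. Their sum is at
most $b/2+0.42+Z\eta\le V$.

Each background crossing moves by at most $(\gamma+\eta)Z\le2Z^{-2}$, so the
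sequence of background rankings is unchanged. Write $\hat z_i$ for the final
position of $z_i$. Since $2^{-z}\in[0.62,0.80]$, before step 4 we have
$0.1\le v_{Y'}/v_X\le0.48$. Throughout $[0,1]$, the ranking therefore consists of
the ballast, then $X$ and $Y$ in some order, then $Y'$, then the background.

Let $\theta$ be the crossing of $X$ and $Y$. The ballast is always packed. The
algorithm next packs $X$ if $\rho<\theta$, and both $Y$ and $Y'$ if
$\rho>\theta$. In either case, capacity $C_0$ remains for the background. Under
both kinds of feedback, the interval endpoints are thus those of the background
together with $\theta$. The difference $d=\theta-\hat z_k$ depends only on
$\zeta$, and $|d|\le2\eta Z$.

\itparagraph{The step is hidden.} Fix a type $(k,\pm)$ and a parameter $\rho$.
Let $I$ be the observed interval, and let $\hat I$ be the interval that the
background alone would give. Let $A=a$ if $\rho<\hat z_k$, and $A=a'$ otherwise.
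We claim that the law of the observation is within total variation distance
$O(\delta)$ of the law of the \emph{ideal observation} $(\hat I,B+A)$.

Condition on $\zeta$. The crossing $\hat z_k$ has density at most
$\ln Z/\gamma$. Hence the event $|\rho-\hat z_k|\le|d|$ has probability
$O(\eta Z^5)=O(\delta)$. Outside this event, the packed value equals $B+A$ plus
an error of size $O(Z\eta)$. Neither this error nor $(I,A)$ depends on $B$.
Since $\int|f'|=4/\ell\le16$, removing the error changes the law by $O(Z\eta)$.
It remains to compare $(I,A)$ with $(\hat I,A)$.

Suppose that $d<0$; the case $d>0$ is symmetric. The two pairs agree unless
$\hat z_{k-1}<\rho<\hat z_k$, in which case $A=a$. On that event, the law of
$\hat I$ is the law of $(\hat z_{k-1},\hat z_k)$ restricted to
$\{(x,y):x<\rho<y\}$. Up to mass $O(\delta)$, the law of $I$ on that event is the
law of $(\hat z_{k-1},\hat z_k+d)$ restricted to the same set. Some item $i$
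takes part in the crossing $z_k$ but not in $z_{k-1}$. Shifting $\xi_i$ by a
fixed amount, of magnitude at most $|d|\ln Z$, moves $\hat z_k$ by $d$ and fixes
$\hat z_{k-1}$. This shift changes the law of $\xi_i$ by at most
$|d|\ln Z/\gamma=O(\delta)$, proving the claim.

The packed value always differs from $B+A$ by at most $1$. The same estimates
therefore show that its expectation is $\E[B+A]+O(\delta)$.

\itparagraph{Information from one round.} Let $\cP$ be the law of an instance of
uniformly random type. For $1\le k\le K$, let $\cQ_k$ be the equal mixture of
types $(k,+)$ and $(k+1,-)$. Define
$p_k(\rho)=\Pr[\hat z_k<\rho<\hat z_{k+1}]$, so that $\sum_kp_k(\rho)\le1$. Fix
$\rho$ and $k$. Write $P,Q$ for the laws of the observation under $\cP,\cQ_k$,
and $\bar P,\bar Q$ for those of the ideal observation.

Given $(\xi,\zeta)$, the variable $A$ is uniform on $\{0.20,0.22\}$ under $\cP$.
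It is also uniform under $\cQ_k$, unless $\hat z_k<\rho<\hat z_{k+1}$, when it
equals $0.22$. Let $f_0$ and $f_1$ be the densities of $B+0.20$ and $B+0.22$.
Then
\[
\chi^2\Bigl(f_1\,\Big\|\,\frac{f_0+f_1}2\Bigr)
\le\int\bigl(\sqrt{f_1}-\sqrt{f_0}\bigr)^2
\le(0.02)^2\int\bigl((\sqrt f)'\bigr)^2
=\frac{(0.02\pi)^2}{\ell^2}\le\frac1{V^2}.
\]
Revealing $(\xi,\zeta)$ can only increase the divergence, so
$\chi^2(\bar Q\|\bar P)\le p_k(\rho)/V^2$.

To pass to the true observations, note that $\cQ_k\le(K+1)\cP$ as measures.
Hence $\phi=dQ/dP-1$ can be taken to have values in $[-1,K]$. With
$\bar\phi=d\bar Q/d\bar P-1$, the claim above gives
\begin{align}
\chi^2(Q\|P)&=2(\E_Q\phi-\E_P\phi)-\E_P\phi^2
\le\E_{\bar P}[2\bar\phi\phi-\phi^2]+O(K^2\delta)\notag\\
&\le\chi^2(\bar Q\|\bar P)+O(K^2\delta)
\le\frac{p_k(\rho)+1/K}{V^2}.\label{eq:chi}
\end{align}
The last step uses $K^3V^2\delta\le Z^{-2}$. The expected packed values under
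$\cP$ and $\cQ_k$ are, uniformly in $\rho$,
\begin{equation}\label{eq:means}
\mu(\rho)=\E B+0.21+O(\delta),\qquad
\mu_k(\rho)=\mu(\rho)+0.01\,p_k(\rho)+O(\delta).
\end{equation}

\itparagraph{Equalizing the intervals.} The $O(\delta)$ variation of $\mu$ would
matter for very large $T$. We cancel it, so that $\kappa$ need not depend on
$T$. Let $\rho_k^*=(z_k+z_{k+1})/2$, and let $U_k$ be the interval of radius
$1/(4Z)$ around it. No feedback endpoint ever falls in $U_k$. Thus $\mu$ is
constant there, and $p_k(\rho_k^*)=1$.

Consider instances that contain only $X,Y,Y'$, have capacity $2D$, and are
smoothed as in step 4. Let $\cR_k$ be the equal mixture of sign $+$ with
$z=\rho_k^*-1/(8Z)$ and sign $-$ with $z=\rho_k^*+1/(8Z)$. Put
$\omega=\E e^{-\zeta_i}$. The expected value under $\cR_k$ is $0.21\omega$
outside $U_k$, at most $0.22\omega$ everywhere, and exactly $0.22\omega$ at
$\rho_k^*$. Let $\cR$ use $\cR_k$ with probability
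$(\sup\mu-\mu(\rho_k^*))/(0.01\omega)=O(\delta)$. These probabilities sum to less
than $1$. With the remaining probability, $\cR$ uses a single item of size $1$
with value uniform on $[0,1]$. If $\mu_\cR$ is the expected value under $\cR$,
then $\mu+\mu_\cR$ attains its maximum over $[0,1]$ at every $\rho_k^*$.

\itparagraph{The regret bound.} Let $\epsilon=\frac14\min\{1,V\sqrt{K/T}\}$. In
environment $0$, the instances are drawn independently from
$\frac12\cR+\frac12\cP$. In environment $k$, they are drawn independently from
$\frac12\cR+\frac12((1-\epsilon)\cP+\epsilon\cQ_k)$. Put
$S_k=\sum_tp_k(\rho_t)\in[0,T]$, and choose $k$ with $\E_0S_k\le T/K$.

We have $-\ln(1+x)\le-x+x^2$ for $x\ge-\frac12$. By this inequality and
convexity, the Kullback--Leibler divergence of one observation in environment
$0$ from its law in environment $k$ is at most
$\E_P[-\ln(1+\epsilon\phi)]\le\epsilon^2\chi^2(Q\|P)$. By the chain rule and
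\eqref{eq:chi}, the divergence between the full transcripts is at most
$2\epsilon^2T/(KV^2)\le\frac18$. Pinsker's inequality gives
$\E_kS_k\le T/K+T/4\le T/2$.

The expected value of $\rho$ in environment $k$ is
$\frac12(\mu+\mu_\cR)(\rho)+\frac\epsilon2(\mu_k-\mu)(\rho)$, and the first term
is maximized at $\rho_k^*$. By \eqref{eq:means}, the expected regret against
$\rho_k^*$ is at least
\[
\frac\epsilon2\bigl(0.01\,(T-\E_kS_k)-O(\delta T)\bigr)=\Omega(\epsilon T)
=\Omega\bigl(\min\{T,V\sqrt{KT}\}\bigr).
\]
By averaging, some realization of the adversary's own random choices achieves
this bound. Fixing it gives an oblivious sequence of sizes and densities.
\end{proof}

\section{Appendix for Bounded Running Time (Section~\ref{sec:time})}
\label{app:time}

\begin{proof}[Proof of Lemma~\ref{lem:tree}]
Keep a balanced binary tree whose leaves are the positions in the ranking. For
each integer $0\le h\le\log_2C$, call an item \emph{$h$-light} if its size is
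below $2^h$. For each $h$, a node stores the total size $\sigma_h$ and the total
value of its $h$-light items. It also stores the minimum $\psi_h$, over its
other items $i$, of $s_i$ plus the total size of its $h$-light items preceding
$i$. An empty minimum is $\infty$. Each entry is computed from the two children
in constant time, which gives the preprocessing and update bounds.

To compute the packed value, traverse the tree from left to right, stopping if
the remaining capacity $r$ falls below $1$. On entering a node, let
$h=\lfloor\log_2r\rfloor$. If $\sigma_h\le r<\psi_h$, the greedy algorithm packs
exactly the $h$-light items of this node, and we process it in constant time.
Otherwise we recurse on its children, or process its item directly if it is a
leaf.

In the latter case, the algorithm either skips an $h$-light item of the node or
packs an item of size at least $2^h$. Either way, the remaining capacity is below
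$2^h$ when we leave the node. This can happen at no more than $1+\log_2C$ nodes
of each depth, so the traversal takes time $O(\log n\log 2C)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:time}(b)]
Convert the circuit to NAND gates and apply Lemma~\ref{lem:circuit}. Set
$\rho_0=1/\log_2C$ and $\eta=1/(1000M)$. We use two random instances of capacity
$C$, each with total value at most $1$.

The instance $I_1$ is obtained by applying an admissible perturbation and
replacing each value $v$ by $v^{\rho_0}/(8n)$. We draw each final value
independently and uniformly from its allowed range. The ranking at
$\rho\in[0,\rho_0]$ is the original ranking at $\rho/\rho_0$. Since
$C^{-2\rho_0}=\frac14$, all values lie in $[0.9/(32n),1/(8n)]$. The packed value
is therefore at least $1/40$ if the prize items are packed, at most $1/72$ if
none of them is packed, and at most $1/8$ always.

The instance $I_2$ has an item of size $C$ with value uniform on
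$[\frac12-\eta,\frac12]$, and an item of size $1$ with value uniform on
$[\frac14,\frac14+\eta]$. Their crossing lies in $[(1-10\eta)\rho_0,\rho_0]$.
For both instances, $\log\kappa=\operatorname{poly}(g)$.

On each round, we obtain $\rho_t$ from the learner, draw fresh copies of $I_1$
and $I_2$, and present one of them according to a fair coin. Call the round
\emph{successful} if $\rho_t\le\rho_0$ and the greedy algorithm with parameter
$\rho_t$ packs the prize items of this copy of $I_1$. We test this in time
$n\operatorname{poly}(g)$. By Lemma~\ref{lem:circuit}, a successful round yields
a satisfying assignment.

Suppose that the circuit is satisfiable. Choose an integer $0\le x<M$ whose
first $m$ bits satisfy it, and put $\rho^*=\rho_0(x+\frac12)/M$. At $\rho^*$, the
values packed from $I_1$ and $I_2$ sum to at least $\frac1{40}+\frac12-\eta$. On
an unsuccessful round, the sum at $\rho_t$ is at most $\frac1{72}+\frac12$ if
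$\rho_t\le\rho_0$, and at most $\frac18+\frac14+\eta$ otherwise. Averaged over
the coin, such a round contributes at least $1/200$ to the regret against
$\rho^*$. Any other round contributes at least $-1$. If $S$ is the number of
successful rounds, the expected regret is thus at least $T/200-2\E S$.

By hypothesis, we can choose $T=n^{2\alpha}\operatorname{poly}(g)$ so that the
expected regret is at most $T/400$. Then $\E S\ge T/800$, so some round succeeds
with probability at least $1/800$. The simulation has expected running time at
most
\[
Tn^\beta\operatorname{poly}(g)=2^{(\alpha+\beta/2)m}\operatorname{poly}(g).
\]
We stop it after $1600$ times this bound, which leaves success probability at
least $1/1600$, and repeat a constant number of times.

The reduction also applies to a word-RAM learner that reads the binary digits of
the values on demand. In that case, we draw each value from a dyadic subinterval
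of its allowed range with $\operatorname{poly}(g)$-bit endpoints, and generate
further digits as they are read.
\end{proof}

\end{document}
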